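\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Tn}{T_{\rm norm}}
\newcommand{\Tc}{T_{\rm comp}}

\title{The complexity of noise-tolerant first-order algorithms\\
for high-accuracy convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth convex function of $n$ variables is to be minimized without being
evaluated, using unbiased gradient samples whose variance is at most a multiple
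of the squared true gradient. The number of samples necessary and sufficient to
reach gradient norm $\epsilon$ is shown to be
$\exp(\Theta(\sqrt{\log n\,\log(1/\epsilon)}))$. This holds for
$\log^2(1/\epsilon)\le n\le1/\epsilon$ if the variance condition is imposed on the
norm, and for $\exp(\log^{1/3}(1/\epsilon))\le n\le1/\epsilon$ if it is imposed on
each component. The lower bounds apply to all randomized algorithms. By
contrast, function values with the same relative noise give a complexity
polynomial in $n$ and $\log(1/\epsilon)$. Ignoring the objective function
therefore has a superpolynomial cost.
\end{abstract}

\section{Introduction}

First-order methods that never evaluate the objective are the usual choice for
noisy problems. A common argument in their favour is that function values must
be much more accurate than gradients to be useful. Gratton, Jerad and Toint
\cite[Theorem~4.4]{GJT} supported this choice by considering sampled gradients in
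which the variance of each component is at most a multiple of its squared mean.
They proved that a class of function-free methods then converges, on nonconvex
problems, with an exponent arbitrarily close to that of methods using exact
function values. Is anything lost, under such a condition, by ignoring the
objective?

We show that the loss is large, and determine it for convex problems. It appears
when the dimension $n$ is taken into account. With exact information,
cutting-plane methods reach accuracy $\epsilon$ at a cost polynomial in $n$ and
$\log(1/\epsilon)$, whereas gradient methods need a power of $1/\epsilon$. Since
relative noise vanishes at the solution, one could hope to retain the first kind
of bound. It turns out that the logarithm of the optimal cost is instead of the
order of the geometric mean of $\log n$ and $\log(1/\epsilon)$.

\subsection{Related work}

The normwise version of the variance condition is known as the strong growth
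condition. Under it, stochastic gradient methods \cite{SLR} and their accelerated
versions \cite{VBS} recover their noiseless dimension-free rates, which are powers
of $1/\epsilon$ or of the condition number. For deterministic relative errors, see
\cite{Polyak,Vasin}. The lower bounds of \cite{VG} for that model use quadratics
whose dimension grows with the number of iterations.

Cutting-plane methods tolerate absolute errors comparable to the target accuracy
\cite{NY,GLS}, but obtaining such errors by averaging again costs a power of
$1/\epsilon$. Polynomial bounds in $n$ and $\log(1/\epsilon)$ are known when the
algorithm can evaluate the function \cite{NY,LSV}, compare two of its values
\cite{KNT,RM}, or choose which bits of the gradient to read \cite{BKM}. We are not
aware of a published bound of the form $\epsilon^{-o(1)}$ in growing dimension, or
of a published superpolynomial lower bound, for unbiased gradients with relative
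variance.

Several of our tools are borrowed. Inexact proximal steps with a relative
tolerance go back to \cite{Rock}, stochastic estimation of Moreau envelope
gradients appears in \cite{Asi}, and cutting planes are nested in \cite{BZJ} to
save memory. The lower bound uses a smoothed form of Nemirovski's function
\cite{Nem}, the idea of hiding progress in the noise \cite{Arj}, and the idea of
forcing a fresh subproblem to be solved for each outer step, as in \cite{EPRY}.
It also uses a random finite-scale version of Alberti's theorem \cite{Alb} that
any vector field is a gradient outside a small set.

\subsection{Our contributions}

\begin{enumerate}
\item We give a function-free algorithm that needs
$\exp(\calO(\sqrt{\log n\,\log(1/\epsilon)}))$ samples for
$\log^2(1/\epsilon)\le n\le 1/\epsilon$. Its cost is $\epsilon^{-o(1)}$ whenever
$n=\epsilon^{-o(1)}$.
\item We prove a matching lower bound for all randomized algorithms under the
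strong growth condition.
\item For $n\ge\exp(\log^{1/3}(1/\epsilon))$, we prove the same lower bound under the
componentwise condition of \cite{GJT}. This is harder, because every small partial
derivative is then observed with very small absolute error.
\item We show that function values with the same relative variance restore
polynomial complexity.
\end{enumerate}

Section~\ref{s:frame} states the assumptions and the main result.
Section~\ref{s:upper} contains the upper bounds. Section~\ref{s:lower} proves the
lower bounds, except for the step specific to componentwise noise, which is the
subject of Section~\ref{s:comp}. Section~\ref{s:concl} concludes, and technical
proofs are gathered in the Appendix.

\section{A first-order framework with relative noise}\label{s:frame}

We consider the problem $\min_{x\in\R^n}F(x)$ with $n\ge2$, and write $G=\nabla F$
and $\Lambda=\log(1/\epsilon)$. Norms are Euclidean unless indicated, and
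$\calB(c,r)$ is the closed ball of centre $c$ and radius $r$.

\begin{assumption}\label{AS1}
$F$ is convex, $G$ is $1$-Lipschitz, and $F$ has a minimizer $x_*\in\calB(0,1)$.
\end{assumption}

\noindent
A Lipschitz constant $L$ and a radius $D$ are handled by replacing $\epsilon$ with
$\epsilon/(LD)$. A query at $x$ returns a fresh sample $g$ with $\E[g]=G(x)$,
which satisfies one of the following conditions for a known $\kappa>0$.

\begin{assumption}[normwise]\label{AS2}
$\E\|g-G(x)\|^2\le\kappa\|G(x)\|^2$.
\end{assumption}

\begin{assumption}[componentwise]\label{AS3}
$\mathrm{Var}[g_i]\le\kappa\,G_i(x)^2$ for $i=1,\dots,n$.
\end{assumption}

\noindent
Let $\Tn(n,\epsilon)$ be the least $T$ such that some randomized algorithm, making
at most $T$ queries, returns $x$ with $\|G(x)\|\le\epsilon$ with probability at
least $2/3$ whenever Assumptions~\ref{AS1} and \ref{AS2} hold. Define $\Tc$ in the
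same way from Assumption~\ref{AS3}. Clearly $\Tc\le\Tn$.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for every $\kappa>0$ and all
sufficiently small $\epsilon$,
\[
\exp\big(c\sqrt{\Lambda\log n}\big)\le T\le\exp\big(C\sqrt{\Lambda\log n}\big)
\]
holds
\begin{itemize}
\item[(i)] for $T=\Tn(n,\epsilon)$ if $\Lambda^2\le n\le1/\epsilon$;
\item[(ii)] for $T=\Tc(n,\epsilon)$ if $\exp(\Lambda^{1/3})\le n\le1/\epsilon$.
\end{itemize}
\end{theorem}

\noindent
We use two standard facts.

\emph{Median of means} \cite{NY}. If $\E\|X-\E X\|^2\le\omega e^2$ with $\omega$
known, then $\calO((1+\omega)\log(2/\delta))$ samples estimate $\E X$ within $e$
with probability at least $1-\delta$. One forms $\calO(\log(2/\delta))$ batch means,
each accurate to $e/3$ with probability at least $3/4$. One then returns the batch
mean that is the centre of the smallest ball containing more than half of them.

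\emph{Shallow cuts} (\cite{GLS}, \cite[Lemma~1]{KNT}). For an ellipsoid $\calE$ of
centre $y$ and $v\ne0$, let $\|v\|_\calE=\max_{u\in\calE}v^T(u-y)$. The set
\begin{equation}\label{cut}
\{u\in\calE: v^T(u-y)\le\|v\|_\calE/(2n)\}
\end{equation}
lies in an explicit ellipsoid of volume at most
$e^{-1/(8(n+1))}\,\mathrm{vol}(\calE)$.

\section{A nested-envelope algorithm}\label{s:upper}

For a differentiable convex $\phi$, the Moreau envelope
$\phi_\lambda(x)=\min_u\{\phi(u)+\|u-x\|^2/(2\lambda)\}$ is convex, has a
$1/\lambda$-Lipschitz gradient and has the same minimizers as $\phi$. If $u_*$
attains the minimum, then $\nabla\phi_\lambda(x)=(x-u_*)/\lambda=\nabla\phi(u_*)$.
The next procedure turns relatively accurate gradients $\widetilde\nabla\phi$ of
$\phi$ into relatively accurate gradients of the much smoother $\phi_\lambda$.

\begin{center}\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 3.1: \textsf{PROX}$(\phi,\lambda,\alpha,x)$}
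\begin{description}
\item[Step 0: Initialization.] Set $c=x$ and $r=2\lambda\|\widetilde\nabla\phi(x)\|$.
\item[Step 1: Termination.] If $r\le16\sqrt n\,\alpha\|x-c\|$, return $c$. Otherwise
set $\calE=\calB(c,r)$.
\item[Step 2: Test.] Let $y$ be the centre of $\calE$. If $\|y-c\|>r$, set $v=y-c$ and
go to Step~3. Otherwise set $v=y-x+\lambda\widetilde\nabla\phi(y)$. If
$\|v\|_\calE\le r^2/8$, replace $(c,r)$ by $(y,r/2)$ and go to Step~1.
\item[Step 3: Cut.] Replace $\calE$ by the ellipsoid enclosing \eqref{cut} and go to
Step~2.
\end{description}}}\end{center}

\begin{lemma}\label{l:prox}
Suppose that $\phi$ is convex, that $\nabla\phi$ is $(Q/\lambda)$-Lipschitz with
$Q\ge1$, that $32\sqrt n\,\alpha Q\le1$, and that
$\|\widetilde\nabla\phi-\nabla\phi\|\le\alpha\|\nabla\phi\|$ at every call. Then
\textsf{PROX} makes $\calO(n^2\log^2(1/\alpha))$ calls and returns $c$ with
\[
\Big\|\frac{x-c}{\lambda}-\nabla\phi_\lambda(x)\Big\|
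\le32\sqrt n\,\alpha\|\nabla\phi_\lambda(x)\|
\quad\mbox{and}\quad
\|\nabla\phi(c)\|\le2\|\nabla\phi_\lambda(x)\|.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\|x-u_*\|$ and $\Gamma(u)=u-x+\lambda\nabla\phi(u)$. Then $\Gamma(u_*)=0$
and $\Gamma(u)^T(u-u_*)\ge\|u-u_*\|^2$. Hence
$\Delta\le\lambda\|\nabla\phi(x)\|\le(1+Q)\Delta$, and initially
$\Delta\le r\le6Q\Delta$. The case $\Delta=0$ is trivial, so assume $\Delta>0$.

We show that $\|c-u_*\|\le r$ is preserved. If Step~1 does not terminate, then
\begin{equation}\label{rlow}
8\sqrt n\,\alpha\Delta\le8\sqrt n\,\alpha(\|x-c\|+r)\le r.
\end{equation}
For $y\in\calB(c,r)$, the vector $v$ therefore differs from $\Gamma(y)$ by at most
$\alpha(\Delta+2Qr)\le e:=r/(4\sqrt n)$. It follows that $\|v\|\le5Qr$ and
\begin{equation}\label{mono}
v^T(y-u_*)\ge\|y-u_*\|^2-e\|y-u_*\|\ge-e^2/4.
\end{equation}
Let $X=\calB(c,r)\cap\calB(u_*,r/(160nQ))$. Cuts with $\|y-c\|>r$ retain $X$. For the
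other cuts, \eqref{mono} gives, for $u\in X$,
\[
v^T(u-y)\le\frac{r^2}{64n}+\frac{r^2}{32n}\le\frac{\|v\|_\calE}{2n}.
\]
Thus $X\subseteq\calE$ throughout. Since
$\mathrm{vol}(X)\ge(320nQ)^{-n}\mathrm{vol}(\calB(c,r))$, the test of Step~2 succeeds
after $\calO(n^2\log(nQ))$ cuts. At that point $v^T(y-u_*)\le r^2/8$, and
\eqref{mono} with $e\le r/4$ gives $\|y-u_*\|\le r/2$.

By \eqref{rlow}, $r$ is halved $\calO(\log(Q/\alpha))$ times, which gives the number
of calls because $nQ\le\alpha^{-2}$. At termination
$r\le16\sqrt n\,\alpha(\Delta+r)$, so $\|c-u_*\|\le32\sqrt n\,\alpha\Delta$. This is
the first inequality. The second follows from
$\lambda\|\nabla\phi(c)\|\le\Delta+Q\|c-u_*\|\le2\Delta$.
\end{proof}

\noindent
Each application of the lemma loses only a factor $32\sqrt n$ in accuracy, however
large $Q$ is. It can therefore be iterated.

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{AS1} and \ref{AS2} hold, and let $\ell$ be an integer
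with $1\le\ell\le\Lambda$. Then a point with $\|G(x)\|\le\epsilon$ can be found with
probability at least $1-\delta$ using at most
\[
(1+\kappa)\,\epsilon^{-2/\ell}\,(n\Lambda)^{C\ell}\log(2/\delta)
\]
samples, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $Q=2\epsilon^{-1/\ell}$ and $\alpha_k=(32\sqrt n)^{k-\ell}/Q$. Define $F_0=F$ and
$F_k=(F_{k-1})_{Q^k}$, so that $\nabla F_k$ is $Q^{-k}$-Lipschitz. Estimate
$\nabla F_0$ with relative error $\alpha_0$ by the median of means. For $k\ge1$,
estimate $\nabla F_k(x)$ by $(x-c)/Q^k$, where
$c=\textsf{PROX}(F_{k-1},Q^k,\alpha_{k-1},x)$. Since
$32\sqrt n\,\alpha_{k-1}Q=\alpha_kQ\le1$, Lemma~\ref{l:prox} shows inductively that
the relative error is at most $\alpha_k$, provided all estimates of $\nabla F_0$
succeed.

Set $x_\ell=0$ and $x_{k-1}=\textsf{PROX}(F_{k-1},Q^k,\alpha_{k-1},x_k)$. As $x_*$
minimizes $F_\ell$,
\[
\|G(x_0)\|\le2^\ell\|\nabla F_\ell(0)\|\le(2/Q)^\ell=\epsilon.
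\]
Because $\log(1/\alpha_0)=\calO(n\Lambda)$, this needs at most
$N_0=(n\Lambda)^{\calO(\ell)}$ estimates of $\nabla F_0$. We stop if that number is
exceeded. An estimate with failure probability $\delta/N_0$ costs
$\calO((1+\kappa\alpha_0^{-2})\log(2N_0/\delta))$ samples, and
$\alpha_0^{-2}=4(1024n)^\ell\epsilon^{-2/\ell}$.
\end{proof}

\noindent
The factor $\epsilon^{-2/\ell}$ pays for averaging and the factor $(n\Lambda)^{C\ell}$
for nesting. The choice $\ell=\lceil\sqrt{\Lambda/\log n}\,\rceil$ balances them and
proves the upper bounds of Theorem~\ref{th:main}.

\subsection{Comparison with methods using function values}

Relative noise is typical of interpolation problems, whose optimal loss is zero.
Sampled losses may then be used in place of sampled gradients. The next result
adapts known techniques for cutting with function values \cite{NY,LSV} and the
gradient estimator of \cite{FKM}.

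\begin{theorem}\label{th:values}
Suppose that Assumption~\ref{AS1} holds with $F(x_*)=0$, and that unbiased samples of
$F(x)$ with variance at most $\kappa F(x)^2$ are available. If $\Lambda\ge1$, then
$(1+\kappa)(n\Lambda)^{\calO(1)}$ such samples suffice to find $x$ with
$\|G(x)\|\le\epsilon$ with probability at least $2/3$.
\end{theorem}

\begin{proof}See Appendix.\end{proof}

\noindent
The normalization $F(x_*)=0$ does not help a function-free method. For
$\Lambda=\log^3n$, noisy values thus solve the problem with $n^{\calO(1)}$ samples,
whereas noisy gradients require $n^{\Omega(\log n)}$, even under
Assumption~\ref{AS3}.

\section{A class of hard problems}\label{s:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $C_*\ge100$ such that the following holds for every
$\kappa>0$ and all sufficiently large $n$. If $\ell\ge1$ is an integer and
$\epsilon\le n^{-C_*\ell^2}$, then
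\begin{itemize}
\item[(i)] $\Tn(n,\epsilon)\ge n^{\ell/25}$ if $\ell\le n^{1/4}$;
\item[(ii)] $\Tc(n,\epsilon)\ge n^{\ell/25}$ if $\ell\le\frac1{10}\log n$.
\end{itemize}
\end{theorem}

\noindent
The choice $\ell=\lfloor\sqrt{\Lambda/(C_*\log n)}\rfloor$ gives the lower bounds of
Theorem~\ref{th:main} when $n\le\epsilon^{-1/C_*}$. For larger $n\le 1/\epsilon$, take
$\ell=1$ in dimension $\lfloor\epsilon^{-1/C_*}\rfloor$ and add dummy variables.

The hard problem has $\ell$ levels, each requiring $M$ successive discoveries. The
contribution of level $k$ to the gradient is hidden by the noise until level $k-1$
is solved. Each discovery at level $k$ forces a move to a place where level $k-1$ is
a new random problem. This leads to $M^\ell$ queries. We first construct a vector
field with this behaviour, and replace it by a convex gradient at the end.

\subsection{Parameters and noise}

Let
\[
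M=\lfloor n^{1/20}\rfloor,\quad N=\lfloor\sqrt n\rfloor,\quad m=2MN,\quad
R=6M^{3/2},\quad K=M^\ell,\quad B=n^\ell,\quad J=B^3,\quad q=B^{C_0}.
\]
We write $X\lesssim Y$ if $X\le B^CY$ for an absolute constant $C$ that does not
depend on $C_0$. The absolute constant $C_0$ is chosen so large that each of the
finitely many estimates $X\lesssim q^{-1/2}$ below implies $X\le B^{-20}$. We then
take $n$ large. In particular $2^{-J/2}\le q^{-12\ell}$ and
$\sigma:=\min(\sqrt\kappa,\frac12)\ge1/n$.

With $\nu$ uniform on $[-1,1]^n$, the sample of a vector $V$ is
\begin{equation}\label{noise}
g=V+\sigma n^{-1/2}\|V\|\,\nu\ \ \mbox{in case (i)},\qquad
g_i=(1+\sigma\nu_i)V_i\ \ \mbox{in case (ii)}.
\end{equation}
These samples satisfy Assumptions~\ref{AS2} and \ref{AS3}, respectively. Moreover
$\frac12\|V\|\le\|g\|\le\frac32\|V\|$, and the same holds for each component in
case~(ii).

Call $V'$ \emph{$\alpha$-close} to $V$ if $\|V'-V\|\le\alpha\|V\|$ in case~(i), and if
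$|V'_i-V_i|\le\alpha|V_i|$ for all $i$ in case~(ii). The sample $g$ is uniform on a
box, and \eqref{noise} gives the following for $\alpha\le B^{-5}$.
\begin{itemize}
\item[(S)] If $V$ is replaced by an $\alpha$-close vector, the value of $\nu$ that
produces a given sample changes by $\lesssim\alpha$, and so does the logarithm of the
volume of the box. The two sample distributions are at total variation distance
$\lesssim\alpha$.
\end{itemize}

\subsection{The vector field}

For $w\in\mathbb{C}^{M\times N}\simeq\R^m$ and $\theta\in\R^{M\times N}$, define the $M$
\emph{links}
\[
z_j(w,\theta)=N^{-1/2}\,\mathrm{Re}\sum_{i=1}^Nw_{ji}\,e^{-\mathrm{i}\theta_{ji}}.
\]
Each is a linear form in $w$ of norm one, and depends on $\theta$ only through the
row $\theta_j$.

\begin{lemma}\label{l:chain}
There is a smooth function $h(w,\theta)$, vanishing for $\|w\|\ge R$ and bounded by
$n^{\calO(1)}$ together with its first and second derivatives, such that
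\begin{itemize}
\item[(a)] $\|w\|^2+h$ is convex in $w$;
\item[(b)] $\|2w+\nabla_wh\|\ge1/(2R)$ if $\|w\|\le R$ and $z_M\le1$;
\item[(c)] if $j\ge2$ and $|z_{j-1}|\le1$, then $\nabla_wh$ is the same for all
$\theta_j$ such that $|z_j|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}See Appendix.\end{proof}

We split $\R^n$ into $2\ell$ orthogonal \emph{blocks} of dimension at least $m$, with
projectors $P_1,\dots,P_{2\ell}$. Let $E_a$ be the sum of the first $a$ blocks and
$P_{\ge a}=P_a+\dots+P_{2\ell}$. Any splitting will do in case~(i), and one exists
because $2\ell m\le n$. In case~(ii) we use the following one. It relies on the
familiar fact that kernels of Gaussian matrices avoid sparse vectors \cite{CT}.

\begin{lemma}\label{l:flag}
If $\ell\le\frac1{10}\log n$, there are such a splitting and integers $c_a$ with the
following properties for $1\le a\le2\ell-1$.
\begin{itemize}
\item[(a)] If $I\subseteq\{1,\dots,n\}$ omits at least $2c_a$ indices, there is a linear
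map $X:\R^n\to E_a$ with $\|X\|\le2n^5$ and $(Xv)_i=v_i$ for all $v$ and all $i\in I$.
\item[(b)] If $v$ has at most $4c_a$ nonzero components, then
$\|v\|\le n^5\|P_{\ge a}v\|$.
\end{itemize}
\end{lemma}

\begin{proof}See Appendix.\end{proof}

Define the scales
\[
d_a=q^{-5a},\qquad A=\sum_{a=1}^{2\ell}d_aP_a,\qquad r_k=q^{2(k-\ell)},\qquad
\bar r_a=r_{\lceil a/2\rceil},\qquad \gamma_k=d_{2k}r_k .
\]
Thus $\gamma_{k-1}=q^8\gamma_k$, $\gamma_\ell=q^{-10\ell}$, and $d_a\bar r_a$ decreases
with $a$. We describe points by the variable $u=Ax$.

A \emph{$\delta$-cutoff} $\chi_Q$ of a cube $Q$ of side $\rho$ is a smooth function
with values in $[0,1]$, supported inside $Q$ and equal to one at the points of $Q$ at
distance at least $\delta\rho$ from its boundary. We take products of univariate
cutoffs, whose derivatives of order $j=1,2$ have norm $\calO(n(\delta\rho)^{-j})$.

\paragraph{Phases.}
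Consider the unit cubes of the $n+1$ grids
$\mathbb{Z}^n+\frac{j}{n+1}(1,\dots,1)$, $0\le j\le n$, with $\frac1{2n+2}$-cutoffs.
For $1\le k\le\ell$, let
\[
\theta^k(u)=\sum_Q\chi_Q\big(u/(qr_k)\big)\,\Theta^k_Q,
\]
where the $\Theta^k_Q$ are independent and uniform on $[0,2\pi]^{M\times N}$. A
coordinate of a point is at distance less than $\frac1{2n+2}$ from the corresponding
hyperplanes of at most one grid. Hence some cutoff equals one at each point, and
$\theta^k(u)$ is uniform modulo $2\pi$ for each fixed $u$.

\paragraph{Levels.}
Let $\Pi_k:\R^n\to\R^m$ have orthonormal rows in block $2k$, and set
$w^k(u)=\Pi_ku/r_k$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to one on
$[0,1]$ and to zero on $[2,\infty)$, and define
\[
\zeta_k(u)=\zeta\left(\frac{\|P_{\ge2k-1}Au\|}{q^6\gamma_k}\right),\qquad
U_k(u)=r_k\,\zeta_k(u)\,\Pi_k^T\nabla_wh\big(w^k(u),\theta^k(u)\big).
\]
The derivatives of order $j=1,2$ of $\theta^k$ and $\zeta_k$ are
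$\lesssim(qr_k)^{-j}$. Hence $\|U_k\|\lesssim r_k$ and $\Lip(U_k)\lesssim1$.

\paragraph{Masks.}
The hyperplanes $y_i\in\mathbb{Z}$ and $y_i-y_j\in\mathbb{Z}$ define the Freudenthal
triangulation of $\R^n$, which is refined by its own image under $y\mapsto y/2$. Let
$H_c$, $c\in\mathbb{Z}^n$, be its piecewise linear hat functions. At most $n+1$ of them
are nonzero at any point. Let $p=\sum_ap_a$, where
\[
p_a(u)=q^{-1/2}\,\bar r_a\sum_{s=0}^J2^{-s}\sum_cH_c(2^su/\bar r_a)\,\xi_{a,s,c}.
\]
The vector $\xi_{a,s,c}$ belongs to block $a$. Its coordinates in an orthonormal basis
of that block, the \emph{mask coefficients}, are independent and uniform on $[-1,1]$.
Then $\|p_a\|\lesssim q^{-1/2}\bar r_a$ and $\Lip(p_a)\lesssim q^{-1/2}$.

\medskip
Finally, let $b$ be uniform on $[-\gamma_\ell/q,\gamma_\ell/q]^n$, with $\Theta$, $\xi$
and $b$ independent, and set
\begin{equation}\label{field}
V(u)=A\,W(u)+b,\qquad W(u)=2\big(1+\tfrac1n\big)u+\sum_{k=1}^\ell U_k(u)+p(u).
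\end{equation}
The terms $p$ and $b$ are needed only in case~(ii). For all values of the random
parameters, $\Lip(W)\le L_W$ for a fixed $L_W\lesssim1$, and
\begin{equation}\label{tail}
\big\|P_{\ge2k-1}\big(V(u)-2(1+\tfrac1n)Au\big)\big\|\lesssim d_{2k-1}r_k=q^5\gamma_k .
\end{equation}

At a point $u$, link $j$ of level $k$ is \emph{open} if $\|w^k\|\le R$ and
$|z_j(w^k,\theta^k)|>1$. It is \emph{ajar} if $\|w^k\|\le R+1$ and
$|z_j(w^k,\theta^k)|>\frac12$. The \emph{progress} at level $k$ is the largest index of
an open link, or zero if there is none. By Hoeffding's inequality, for fixed $u$, $k$
and $j$,
\begin{equation}\label{hoeff}
\mathbb{P}[\mbox{link $j$ of level $k$ is ajar at $u$}]
\le2\exp\left(-\frac{N}{8(R+1)^2}\right)\le B^{-4},
\end{equation}
since $N/R^2$ is of order $n^{7/20}$ and $\log B\le n^{1/4}\log n$.

\begin{lemma}\label{l:solved}
If $\|V(u)\|\le2\gamma_k/q$, then $u$ has progress $M$ at level $k$.
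\end{lemma}

\begin{proof}
By \eqref{tail}, $\|P_{\ge2k-1}Au\|\lesssim q^5\gamma_k$, so $\zeta_k(u)=1$. Applying
$\Pi_k/\gamma_k$ to \eqref{field} gives
$\|2(1+\frac1n)w+\nabla_wh\|\lesssim q^{-1/2}$ for $w=w^k(u)$. This excludes
$\|w\|\ge R$. Since $2R/n<1/(4R)$, it also gives $\|2w+\nabla_wh\|<1/(2R)$, and
Lemma~\ref{l:chain}(b) yields $z_M>1$.
\end{proof}

\subsection{What the samples reveal}

Fix a deterministic algorithm that makes fewer than $K$ queries $u_1,u_2,\dots$, its
output being counted as a query. Let it receive the samples $g_1,g_2,\dots$ of $V$
given by \eqref{noise}. Query $\tau$ is \emph{$k$-deep} if $\|g_\tau\|\le q^7\gamma_k$.
For $k\ge2$, Lemma~\ref{l:solved} shows that a $k$-deep query has progress $M$ at level
$k-1$.

A mask coefficient is \emph{touched} if the hat function it multiplies is nonzero at a
query. A run, or an initial part of it, is \emph{regular} if
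\begin{itemize}
\item all components of its noise vectors $\nu$ and all its touched coefficients have
modulus at most $1-B^{-10}$, and
\item in case~(ii), $|V_i(u_\tau)|\ge2^{-J/2}$ for all $i$ and $\tau$.
\end{itemize}

\begin{lemma}\label{l:reg}
For every $\Theta$, the run is regular with probability at least $1-B^{-3}$.
\end{lemma}

\begin{proof}See Appendix.\end{proof}

A history $\calH=(g_1,\dots,g_{t-1})$ determines $u_1,\dots,u_t$. Given $\Theta$, let
$\calL_\Theta(\calH)$ be the product of the Lebesgue densities of its samples, averaged
over $(\xi,b)$, where a degenerate box is assigned density zero. Then
$\int\calL_\Theta\le1$. Let $\calL^\circ_\Theta(\calH)$ be the same average with the
indicator that these $t-1$ steps are regular inserted.

\begin{lemma}\label{l:hide}
Suppose that $\Theta$ and $\Theta'$ differ only at level $k$, and give the same value of
$U_k$ at every $k$-deep query of $\calH$. Then
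$\calL^\circ_\Theta(\calH)\le2\calL_{\Theta'}(\calH)$.
\end{lemma}

\begin{proof}
In case~(i), replacing $\Theta$ by $\Theta'$ leaves $V$ unchanged at the $k$-deep
queries. At the others it changes $V$ by $\lesssim\gamma_k\le q^{-7}\|g_\tau\|$. By (S),
the samples of a regular run remain in their boxes, and the product of the densities
decreases at most by half. Case~(ii) is proved in Section~\ref{s:comp}.
\end{proof}

Two queries are \emph{$k$-adjacent} if $\|u_\tau-u_{\tau'}\|_\infty\le qr_k$. The
connected components for this relation are the \emph{$k$-clusters}.

\begin{lemma}\label{l:jump}
With probability at least $1-2/B$, the following holds for all $t$, $k$ and $j$. If link
$j$ of level $k$ is ajar at $u_t$, then the $k$-cluster of $t$ contains a $k$-deep query
$\tau<t$ with progress at least $j-1$ at level $k$.
\end{lemma}

\begin{proof}
Fix $t$, $k$, $j$ and a history $\calH$ of length $t-1$. Let $\calK$ be the component of
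$t$, for $k$-adjacency, in the set formed by $t$ and the earlier $k$-deep queries. Write
$\Theta=(\varphi,\Theta_0)$, where $\varphi$ collects the $j$-th rows of $\Theta^k_Q$ for
all cubes $Q$ containing some $u_\tau/(qr_k)$ with $\tau\in\calK$. This splitting depends
only on $\calH$.

Given $\Theta_0$, let $\Phi$ be the set of $\varphi$ for which every query of
$\calK\setminus\{t\}$ has progress at most $j-2$. If the statement fails for $(t,k,j)$,
then $\varphi\in\Phi$ and link $j$ is ajar at $u_t$. Suppose that $\Phi\ne\emptyset$.
Since $\varphi$ affects only link $j$, \eqref{hoeff} shows that $\Phi$ has probability at
least $1-KB^{-4}\ge\frac12$.

All $\varphi\in\Phi$ give the same $U_k$ at the $k$-deep queries of $\calH$. Indeed, those
outside $\calK$ lie in none of the cubes concerned. If $j=1$, then $\calK=\{t\}$. If
$j\ge2$, a query of $\calK\setminus\{t\}$ either has $\|w^k\|>R$, so that $U_k=0$, or is
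covered by Lemma~\ref{l:chain}(c). Lemma~\ref{l:hide} then gives, for $\varphi\in\Phi$,
\[
\calL^\circ_{\varphi,\Theta_0}(\calH)
\le2\inf_{\varphi'\in\Phi}\calL_{\varphi',\Theta_0}(\calH)
\le4\,\E_{\varphi'}\big[\calL_{\varphi',\Theta_0}(\calH)\big].
\]
Integrate over the $\varphi\in\Phi$ for which the link is ajar at $u_t$, using
\eqref{hoeff}, and then over $\Theta_0$ and $\calH$. With Lemma~\ref{l:reg}, the
probability of failure for $(t,k,j)$ is at most $B^{-3}+4B^{-4}$. There are at most
$K\ell M\le B^2$ triples.
\end{proof}

\begin{lemma}\label{l:count}
On the event of Lemma~\ref{l:jump}, $\|V(u_t)\|>2\gamma_\ell/q$ for all $t$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that a $k$-cluster containing a query with progress $M$ at
level $k$ has at least $M^k$ elements. The result then follows from
Lemma~\ref{l:solved}, as there are fewer than $M^\ell$ queries.

For $0\le j<M$, let $t_j$ be the earliest $k$-deep query of the cluster with progress at
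least $j$. It exists by Lemma~\ref{l:jump} applied to link $M$. By the same lemma and the
minimality of $t_j$, no link of index larger than $j$ is ajar at $u_{t_j}$. For $j'>j$,
one such link is open at $u_{t_{j'}}$. The $t_j$ are therefore distinct, which settles the
case $k=1$.

Let $k\ge2$. As functions of $u$, the links have Lipschitz constant $\lesssim1/r_k$ on the
convex set $\{\|w^k\|\le R+1\}$, and $w^k$ has Lipschitz constant $1/r_k$. Hence
$r_k\lesssim\|u_{t_j}-u_{t_{j'}}\|_\infty$. A $(k-1)$-cluster has diameter at most
$Kqr_{k-1}=Kr_k/q$ in this norm. The $t_j$ thus lie in $M$ different $(k-1)$-clusters, all
contained in the given $k$-cluster. Each $t_j$ is $k$-deep, and so has progress $M$ at
level $k-1$. Each of these clusters therefore has at least $M^{k-1}$ elements.
\end{proof}

\subsection{From the field to a convex function}

The field $x\mapsto V(Ax)$ is not a gradient. However, the discrepancy can be confined to
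thin random layers, which the algorithm does not find.

\begin{lemma}\label{l:convert}
For every $(\Theta,\xi,b)$ there is a random smooth function $F$ that always satisfies
$q^{-21\ell}I\preceq\nabla^2F\preceq I$ and $\|G(0)\|\le1$, and is such that, for each
fixed $x$,
\[
\mathbb{P}\big[\|G(x)-V(Ax)\|>2^{-J}\big]\le B^{-2}.
\]
\end{lemma}

\begin{proof}See Appendix.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The run on $V$ does not depend on the additional randomness of Lemma~\ref{l:convert}. With
probability at least $1-4/B$, it is therefore regular and all its queries satisfy
$\|V\|>2\gamma_\ell/q\ge2^{-J/2}$ and $\|G-V\|\le2^{-J}$. In both cases, $G$ is then
$2^{-J/2}$-close to $V$ at every query.

Couple this run with the run on $G$, using a maximal coupling of the samples as long as the
histories agree. By (S), the probability that the runs separate at a query where $G$ is
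$2^{-J/2}$-close to $V$ is $\lesssim2^{-J/2}$. With probability at least $1-5/B$, the output
of the run on $G$ thus satisfies $\|G\|>\gamma_\ell/q$.

The minimizer of $F$ has norm at most $D=q^{21\ell}$. Hence $F(Dx)/D^2$ satisfies
Assumption~\ref{AS1}, and \eqref{noise} commutes with this scaling. For the scaled problem,
the gradient at the output has norm larger than $q^{-32\ell}=n^{-32C_0\ell^2}$. This holds
with probability at least $1-5/B$ for every deterministic algorithm using at most $K-2$
samples. By averaging, every randomized algorithm with this budget fails with at least the
same probability on some fixed function. It remains to take $C_*=32C_0$ and to note that
$K-2\ge n^{\ell/25}$.
\end{proof}

\section{The componentwise variance condition}\label{s:comp}

We now prove Lemma~\ref{l:hide} in case~(ii). The algorithm can make many components of $V$
tiny even when $\|V\|$ is large, and a change of $U_k$ would be visible in them. We cancel
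this change by a small shift of the masks in the blocks preceding block $2k$.

Fix $\calH$, $\Theta$ and $\Theta'$ as in Lemma~\ref{l:hide}. We may assume that
$\calL^\circ_\Theta(\calH)>0$. Let $Y=A(U_k^{\Theta'}-U_k^\Theta)$, so that
$\|Y\|\lesssim\gamma_k$ and $\Lip(Y)\lesssim d_{2k}$.

\begin{lemma}\label{l:comp}
There is a map $\pi:\R^n\to\R^n$, depending only on $\calH$, $\Theta$ and $\Theta'$, such
that $\|P_a\pi\|\lesssim\bar r_a/q$ and $\Lip(P_a\pi)\lesssim1/q$ for all $a$, and
\[
|(Y+A\pi)_i(u_\tau)|\lesssim q^{-6}|g_{\tau,i}|\qquad\mbox{for all $i$ and all $\tau<t$.}
\]
\end{lemma}

\begin{proof}
For $0\le a\le2k-1$, define
\[
\beta_a=n^{7a}q^6\gamma_k,\qquad I_a(\tau)=\{i:|g_{\tau,i}|\le\beta_a\}.
\]
Let $Z_0$ contain all queries $\tau<t$. For $a\ge1$, let $Z_a$ contain those for which
$I_a(\tau)$ omits fewer than $2c_a$ indices, and let $\rho_a=\beta_0/(L_Wd_{a-1})$. We first
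establish two properties of these sets. In doing so, $V$ denotes the field for $\Theta$ and
any $(\xi,b)$ under which $\calH$ has positive density.

\emph{Property 1: $Y(u_\tau)=0$ for $\tau\in Z_{2k-1}$.} This is clear if $\zeta_k(u_\tau)=0$.
Otherwise \eqref{tail} gives $\|P_{\ge2k-1}V(u_\tau)\|\lesssim q^6\gamma_k$. Moreover,
$V(u_\tau)$ is within $2\sqrt n\beta_{2k-1}\lesssim q^6\gamma_k$ of a vector with fewer than
$2c_{2k-1}$ nonzero components. Lemma~\ref{l:flag}(b) gives
$\|V(u_\tau)\|\lesssim q^6\gamma_k$. The query is therefore $k$-deep, and $Y(u_\tau)=0$ by
assumption.

\emph{Property 2: if $\tau,\tau'\in Z_{a-1}$ and $\|u_\tau-u_{\tau'}\|\le\rho_a$, then
$I_{a-1}(\tau')\subseteq I_a(\tau)$.} Let $v=V(u_\tau)-V(u_{\tau'})$. If $a=1$, then
$\|v\|\le\beta_0$. If $a\ge2$, then $\|P_{\ge a-1}v\|\le d_{a-1}L_W\rho_a=\beta_0$, and $v$ is
within $4\sqrt n\beta_{a-1}$ of a vector with at most $4c_{a-1}$ nonzero components. By
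Lemma~\ref{l:flag}(b), $\|v\|\le n^6\beta_{a-1}$ in both cases. For $i\in I_{a-1}(\tau')$ we
obtain $|g_{\tau,i}|\le\frac32(2+n^6)\beta_{a-1}\le\beta_a$.

We now construct fields $Y^a$, for $a=2k-1,\dots,0$, such that
\begin{equation}\label{inv}
Y^a_i(u_\tau)=0\qquad\mbox{for all $\tau\in Z_a$ and $i\in I_a(\tau)$.}
\end{equation}
By Property~1 we may start with $Y^{2k-1}=Y$. Suppose that $Y^a$ is given, with $a\ge1$. For
each $\tau\in Z_{a-1}\setminus Z_a$, let $X_\tau:\R^n\to E_a$ be the map given by
Lemma~\ref{l:flag}(a) for $I_a(\tau)$. With all sums running over $Z_{a-1}\setminus Z_a$, set
\[
\eta_\tau(u)=\max\Big(0,1-\frac{\|u-u_\tau\|}{\rho_a}\Big),\quad
\omega_\tau=\frac{\eta_\tau}{\max(1,\sum_{\tau'}\eta_{\tau'})},\quad
C^a=\sum_\tau\omega_\tau X_\tau Y^a,\quad Y^{a-1}=Y^a-C^a .
\]
Let $\tau'\in Z_{a-1}$ and $i\in I_{a-1}(\tau')$. By Property~2, $i\in I_a(\tau)$ whenever
$\omega_\tau(u_{\tau'})>0$. Hence
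\[
Y^{a-1}_i(u_{\tau'})=\Big(1-\sum_\tau\omega_\tau(u_{\tau'})\Big)Y^a_i(u_{\tau'}).
\]
The first factor vanishes if $\tau'\notin Z_a$. The second vanishes if $\tau'\in Z_a$, because
$I_{a-1}(\tau')\subseteq I_a(\tau')$. This proves \eqref{inv} for $a-1$.

The weights $(\omega_\tau)$ sum to at most one and are $(2K/\rho_a)$-Lipschitz as a map into
$\ell_1$. Therefore
\[
\sup\|C^a\|\le2n^5\sup\|Y^a\|,\qquad
\Lip(C^a)\le2n^5\Big(\Lip(Y^a)+\frac{2K}{\rho_a}\sup\|Y^a\|\Big).
\]
There are fewer than $2\ell$ steps, and $(3n^5)^{2\ell}\le B^{12}$. Since
$\gamma_k/\rho_a=L_Wd_a/q$ and $d_{2k}\le d_a/q$, these recurrences give
\[
\sup\|C^a\|\lesssim\gamma_k\quad\mbox{and}\quad\Lip(C^a)\lesssim d_a/q,
\]
uniformly in $a$.

Let $\pi=-A^{-1}\sum_{a=1}^{2k-1}C^a$. As $C^a$ takes values in $E_a$, we have
$P_a\pi=-d_a^{-1}P_a\sum_{a'\ge a}C^{a'}$, which vanishes for $a\ge2k$. The bounds on $P_a\pi$
follow, because $d_{a'}\le d_a$ for $a'\ge a$ and $d_a\bar r_a\ge q^5\gamma_k$ for $a<2k$.
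Finally, $Y+A\pi=Y^0$. At $u_\tau$, its components in $I_0(\tau)$ vanish, and each of the others
is $\lesssim\gamma_k\le q^{-6}|g_{\tau,i}|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hide} in case (ii)]
Let $\pi_{a,s}$ be the piecewise linear interpolant of $P_a\pi$ on the triangulation of mesh
$2^{-s}\bar r_a$, and let $\pi_{a,-1}=0$. The triangulations are nested. Hence
$\pi_{a,s}-\pi_{a,s-1}$ is a combination of the hat functions of generation $s$, and its nodal
values are $\lesssim2^{-s}\bar r_a/q$ by Lemma~\ref{l:comp}. Adding $\sum_a\pi_{a,J}$ to $p$ thus
amounts to changing each mask coefficient by $\lesssim q^{-1/2}$. Let $\Delta\xi$ be this change,
restricted to the coefficients touched by $u_1,\dots,u_{t-1}$. It does not depend on $(\xi,b)$.

Replacing $(\Theta,\xi,b)$ by $(\Theta',\xi+\Delta\xi,b)$ changes $V(u_\tau)$ by
$(Y+A\pi)(u_\tau)$, up to an interpolation error of norm at most $2^{-J}$. Suppose that $\calH$ is
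regular for $(\Theta,\xi,b)$. Then the shifted coefficients remain in $[-1,1]$. Since
$|V_i(u_\tau)|\ge2^{-J/2}$, Lemma~\ref{l:comp} shows that the new value of $V(u_\tau)$ is
$\alpha$-close to the old one, with $\alpha\lesssim1/q$. By (S), the samples remain in their boxes
and the product of their densities decreases at most by half. Integrating over $(\xi,b)$ and using
the translation invariance of Lebesgue measure on the finitely many touched coefficients gives
$\calL^\circ_\Theta(\calH)\le2\calL_{\Theta'}(\calH)$.
\end{proof}

\section{Conclusions}\label{s:concl}

We have determined, up to a constant factor in the exponent, the cost of minimizing a smooth convex
function from unbiased gradients with relative variance. In moderate dimension it is smaller than any
power of $1/\epsilon$, so that dimension-free gradient methods are far from optimal. It is
nevertheless superpolynomial in $n$ and $\log(1/\epsilon)$, while equally noisy function values give
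a polynomial bound. The near equivalence found in \cite{GJT} between methods with and without function
values therefore does not extend to bounds that exploit the dimension.

Two questions remain open. We have not matched the constants $c$ and $C$ of Theorem~\ref{th:main}.
Also, Lemma~\ref{l:flag} allows only $\calO(\log n)$ levels, so that for componentwise noise and
$\log n<\Lambda^{1/3}$ our lower bound is only $n^{\Omega(\log n)}$. The algorithm of
Section~\ref{s:upper} serves to establish a complexity bound, and we make no claim about its practical
performance.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{Alb} G.~Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.}, 100, 1991.
\bibitem{Arj} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro and B.~Woodworth. Lower bounds
for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. Stochastic bias-reduced
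gradient methods. \emph{NeurIPS}, 2021.
\bibitem{BKM} A.~Basu, P.~Kerger and M.~Molinaro. Tight lower bounds for binary first-order oracles
for convex optimization. arXiv:2511.02082.
\bibitem{BZJ} M.~Blanchard, J.~Zhang and P.~Jaillet. Memory-constrained algorithms for convex
optimization. \emph{NeurIPS}, 2023.
\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform.
Theory}, 51, 2005.
\bibitem{EPRY} K.~Etessami, C.~Papadimitriou, A.~Rubinstein and M.~Yannakakis. Tarski's theorem,
supermodular games, and the complexity of equilibria. \emph{ITCS}, 2020.
\bibitem{FKM} A.~Flaxman, A.~Kalai and H.~B. McMahan. Online convex optimization in the bandit
setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem{GJT} S.~Gratton, S.~Jerad and Ph.~L. Toint. Complexity and performance for two classes of
noise-tolerant first-order algorithms. arXiv:2203.01757, version of January 2025.
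\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.
\bibitem{KNT} M.~Karabag, C.~Neary and U.~Topcu. Smooth convex optimization using sub-zeroth-order
oracles. arXiv:2103.00667.
\bibitem{LSV} Y.~T. Lee, A.~Sidford and S.~Vempala. Efficient convex optimization with membership
oracles. \emph{COLT}, 2018.
\bibitem{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization.
\emph{J. Complexity}, 10, 1994.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.
\bibitem{Polyak} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{RM} P.~Richt\'arik and A.~Mahran. Near-optimal smooth convex optimization with a comparison
oracle. arXiv:2611.29533.
\bibitem{Rock} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J.
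Control Optim.}, 14, 1976.
\bibitem{SLR} M.~Schmidt and N.~Le~Roux. Fast convergence of stochastic gradient descent under a
strong growth condition. arXiv:1308.6370.
\bibitem{VG} A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods
with a relative error oracle. arXiv:2611.38643.
\bibitem{Vasin} A.~Vasin, V.~Krivchenko, D.~Kovalev et al. On solving minimization and min-max
problems by first-order methods with relative error in gradients. arXiv:2503.06628.
\bibitem{VBS} S.~Vaswani, F.~Bach and M.~Schmidt. Fast and faster convergence of SGD for
over-parameterized models and an accelerated perceptron. \emph{AISTATS}, 2019.
\end{thebibliography}}

\appendix

\section*{Proof of Theorem~\ref{th:values}}

Let $X=\calB(0,1)\cap\calB(x_*,\epsilon/4)$. Then $F\le\epsilon^2/32$ on $X$, $F\le2$ on $\calB(0,1)$,
and $\mathrm{vol}(X)\ge(\epsilon/8)^n\mathrm{vol}(\calB(0,1))$. Starting from $\calB(0,1)$, we maintain
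an ellipsoid $\calE\supseteq X$. It suffices to show that $(1+\kappa)(n\Lambda)^{\calO(1)}$ samples
produce either a solution or a cut \eqref{cut} retaining $X$, since at most $8n(n+1)\log(8/\epsilon)$
cuts are possible. All estimates use the median of means, with failure probabilities summing to at
most $1/3$.

Use affine coordinates $z$ in which $\calE$ is the unit ball, and let $f$ denote $F$ in these
coordinates. Let $S=\lceil\log_2(16/\epsilon^2)\rceil$ and $D_j=\{\|z\|_1\le j/(2nS)\}$ for
$0\le j\le S$. A halfspace whose boundary meets $D_S$ gives a cut of the form \eqref{cut}. If a vertex
of $D_S$ lies outside the original ball $\calB(0,1)$, we separate it from that ball.

Otherwise, estimate $f$ within ten percent at the vertices of every $D_j$, and let $m_j$ be the largest
estimate for $D_j$. If $m_0\le\epsilon^2/4$, the centre is a solution, because $\|G\|^2\le2F$. If not,
$m_S\le2.2<2^Sm_0$, and there is a first $j<S$ with $m_{j+1}\le2m_j$. Let $\bar m=m_j>\epsilon^2/4$, and
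let $y$ be the vertex where it was observed.

We have $f(y)\ge0.9\,\bar m$. By convexity, $0\le f\le3\bar m$ on $D_{j+1}$, which contains
$\calB(y,2\rho)$ for $\rho=1/(4n^{3/2}S)$. Hence $\|\nabla f\|\le3\bar m/\rho$ on $\calB(y,\rho)$. Let
$v$ be the mean of $\nabla f$ over $\calB(y,\rho/20)$. Averaging the gradient inequality over this ball
gives
\[
v^T(z-y)\le f(z)-f(y)+0.3\,\bar m\le f(z)-0.6\,\bar m .
\]
By the divergence theorem, $v=(20n/\rho)\,\E[f(y+\rho e/20)\,e]$ for $e$ uniform on the unit sphere.
Replacing $f$ by a sample gives an unbiased estimator of $v$ with second moment at most
$(1+\kappa)(60n\bar m/\rho)^2$. We can therefore find $\hat v$ with $\|\hat v-v\|\le\bar m/10$ within the
stated budget. For $z$ in $X$, we have $f(z)\le\bar m/8$ and $\|z-y\|\le2$, so $\hat v^T(z-y)<0$. This is
the required cut. \qed

\section*{Proof of Lemma~\ref{l:chain}}

Let $\Sigma(y_0,\dots,y_M)=\E[\max_j(y_j+\upsilon_j)]$, where the $\upsilon_j$ are independent with a fixed
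smooth even density supported in $[-\frac12,\frac12]$. This function is smooth, convex and nondecreasing,
and its first and second partial derivatives are bounded by an absolute constant. It satisfies
$\max_jy_j\le\Sigma\le\max_jy_j+\frac12$, and is locally independent of any argument that lies more than
one below another. Define
\[
y_0=\|w\|^2-30M^3,\qquad y_j=-4j-z_j\ \ (j\ge1),\qquad f=\Sigma(y_0,\dots,y_M),\qquad h=f-y_0 .
\]
If $\|w\|\ge R$, then $y_0\ge\|w\|^2/6\ge\|w\|\ge y_j+4$, so $h=0$. The bounds on $h$ follow from the chain
rule, and (a) holds because $f$ is convex in $w$.

For (b), let $w^\circ_{ji}=5MN^{-1/2}e^{\mathrm{i}\theta_{ji}}$. Then $z_j(w^\circ,\theta)=5M$ and
$\|w^\circ\|^2=25M^3$, so $f(w^\circ,\theta)\le-5M+\frac12$. If $z_M(w,\theta)\le1$, then
$f(w,\theta)\ge-4M-1\ge f(w^\circ,\theta)+1$. Convexity and $\|w-w^\circ\|\le2R$ give
$\|\nabla_wf\|\ge1/(2R)$.

Under the conditions of (c), $y_j\le y_{j-1}-2$, so that $y_j$ may be deleted from the maximum near $w$.
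\qed

\section*{Proof of Lemma~\ref{l:flag}}

Let $c_a=8^{2\ell-1-a}m$. Since $m\le2n^{0.55}$ and $64^\ell\le n^{0.42}$, we have $c_1\le n/2$. Let $\Xi$ be
a $c_1\times n$ standard Gaussian matrix, and let $\Xi_a$ consist of its first $c_a$ rows. Set
$E_a=\ker\Xi_a$ for $a<2\ell$, and $E_{2\ell}=\R^n$. The blocks are the successive orthogonal differences of
these spaces, and almost surely have dimension at least $m$. By Markov's inequality for the squared Frobenius
norm, $\|\Xi\|\le n$ with probability at least $\frac12$.

Consider a $2c\times c$ standard Gaussian matrix and let $\delta=n^{-4}$. If its norm is at most $n$ and its
least singular value is at most $\delta$, it maps a point of a $(\delta/n)$-net of the unit sphere into
$\calB(0,2\delta)$. This has probability at most $(3n/\delta)^c(2\delta)^{2c}=(12n^{-3})^c$.

Apply this to the transposes of the $c_a\times2c_a$ submatrices of $\Xi_a$ and, for $a\ge2$, to the
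$8c_a\times4c_a$ submatrices of $\Xi_{a-1}$. Each family has at most $n^{2c}$ members, with $c\ge m$, and
$4\ell(12/n)^m<\frac12$. We may therefore fix $\Xi$ with $\|\Xi\|\le n$ for which all these least singular
values exceed $n^{-4}$.

For (a), choose $2c_a$ indices outside $I$. Let $Xv$ equal $v$ on $I$, the minimum-norm solution of
$\Xi_aXv=0$ on the chosen indices, and zero elsewhere. Then $\|X\|\le1+n^5$. Statement (b) is trivial for
$a=1$. For $a\ge2$, it follows from $n^{-4}\|v\|\le\|\Xi_{a-1}v\|\le n\|P_{\ge a}v\|$. \qed

\section*{Proof of Lemma~\ref{l:reg}}

A mask coefficient is independent of the history until it is first touched. The run involves at most
$K(n+n(n+1)(J+1))\le5B^6$ touched coefficients and noise components. The first condition thus fails with
probability at most $5B^{-4}$.

For the second, also fix $\xi$, and write $V=V^0+b$ and $\delta=2^{-J/2}$. Consider the event that $t$ is the
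first query at which the condition fails, and that it fails in component $i$. For $\tau<t$ and every $j$, the
modulus $|V_j(u_\tau)|$ then lies between $\max(\delta,|V^0_j(u_\tau)|-1)$ and $|V^0_j(u_\tau)|+1$. So
$|g_{\tau,j}|$ lies in an interval that depends only on $u_\tau$ and whose endpoints have ratio at most
$9/\delta$. On this set, whatever $b$ is, the density of $g_{\tau,j}$ is at most $1/(\sigma|g_{\tau,j}|)$. This
majorant has integral at most $2\sigma^{-1}\log(9/\delta)\le nJ$.

For a fixed history, the set of $b$ with $|V^0_i(u_t)+b_i|<\delta$ has probability at most
$q\delta/\gamma_\ell$. Integrate over $b$, and then over $g_{t-1},\dots,g_1$ using the majorants. Summing over
$t$ and $i$, the probability of failure is at most $Kn\,(nJ)^{nK}\,q\delta/\gamma_\ell$. This is below $B^{-4}$
for large $n$, because $nK\le B^2$ and $\log_2(1/\delta)=B^3/2$. \qed

\section*{Proof of Lemma~\ref{l:convert}}

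Let $\psi_k(u)=r_k^2\,\zeta_k(u)\,h(w^k(u),\theta^k(u))$ and $e_k=\nabla\psi_k-U_k$. Every term of $e_k$ contains
a derivative of $\zeta_k$ or of $\theta^k$. Hence $\|e_k\|\lesssim r_k/q$ and $\Lip(e_k)\lesssim1/q$. For the same
reason, $\nabla^2\psi_k$ differs by $\lesssim1/q$ from $\zeta_k\Pi_k^T(\nabla^2_{ww}h)\Pi_k$, which is
$\succeq-2\Pi_k^T\Pi_k$ by Lemma~\ref{l:chain}(a). The field $\Psi=p-\sum_ke_k$ has norm and Lipschitz constant
$\lesssim q^{-1/2}$.

Translate the dyadic grids of sides $2^{-s}$, $0\le s\le J$, by one vector uniform on $[0,1]^n$. For a cube $Q$ of
these grids, let $c_Q$ be its centre, $Q'$ its parent and $\chi_Q$ a $B^{-7}$-cutoff. Define
\[
\psi_0(u)=\sum_Q\chi_Q(u)\,\big(\Psi(c_Q)-\Psi(c_{Q'})\big)^T(u-c_Q),
\]
with $\Psi(c_{Q'})=0$ for $s=0$. The terms of generation $s$ have disjoint supports, and their coefficient vectors
are $\lesssim2^{-s}q^{-1/2}$. Each of the $J+1$ generations therefore has gradient and Hessian $\lesssim q^{-1/2}$,
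and so has $\psi_0$.

Fix $u$. With probability at least $1-2n(J+1)B^{-7}\ge1-B^{-2}$, the cutoffs of all the cubes containing $u$ equal
one near $u$. The sum then telescopes to $\nabla\psi_0(u)=\Psi(c_Q)$, where $Q$ is the smallest of these cubes. Hence
$\|\nabla\psi_0(u)-\Psi(u)\|\le2^{-J}$.

Let
\[
\psi(u)=\big(1+\tfrac1n\big)\|u\|^2+\sum_{k=0}^\ell\psi_k(u),\qquad F(x)=\psi(Ax)+b^Tx .
\]
Then $G(x)-V(Ax)=A(\nabla\psi_0-\Psi)(Ax)$, which gives the probability bound. The projectors $\Pi_k^T\Pi_k$ are
mutually orthogonal, so $\nabla^2\psi\succeq\frac1nI$. Also $\|\nabla^2\psi\|\lesssim1$ and
$\|\nabla\psi(0)\|\lesssim1$. The remaining claims follow from $q^{-10\ell}I\preceq A\preceq q^{-5}I$. \qed

\end{document}
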